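# Necessary and Sufficient Conditions in the Almost Sure Invariance Principle for von Mises and U-Statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the symmetric kernels $h$ of order $m\ge2$ whose U-statistics, formed from independent identically distributed observations, can be approximated almost surely by multiple integrals with respect to a Kiefer process with error $o(n^{m/2}\ell(n))$. Here $\ell$ is of logarithmic type, and the integrand may change at the powers of two. The approximation exists if and only if $h$ is degenerate and $Eh^2/\ell^2(|h|)<\infty$. A corresponding criterion is proved for von Mises statistics of order two.

## 1. Introduction

Throughout, $X_1,X_2,\dots$ are independent real random variables with law $F$, $m\ge2$ is an integer, and $h:\mathbb R^m\to\mathbb R$ is a symmetric Borel function. Observations in a Polish space are covered by a Borel embedding. We consider the U-statistic

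$$U_n(h)=\sum h(X_{i_1},\dots,X_{i_m}),\tag{1.1}$$

where the sum runs over all $m$-tuples of distinct indices in $[n]=\{1,\dots,n\}$.

For $I\subset[m]$ let $E_I$ denote integration of the variables $x_r$, $r\in I$, with respect to $F$. Applied to a kernel, $E$ means $E_{[m]}$. Put $\pi=\prod_{r\le m}(\mathrm{Id}-E_{\{r\}})$. A kernel $h$ is *degenerate* if it is integrable and $\pi h=h$ a.e. For a degenerate kernel of order two the von Mises statistic is

$$V_n(h)=U_n(h)+\sum_{i\le n}w(X_i),\qquad w(x)=h(x,x).\tag{1.2}$$

Let $\zeta$ be Gaussian white noise on $\mathbb R\times[0,\infty)$ with intensity $F(dx)\,dt$. Then
$$K(A,t)=\zeta(A\times[0,t])-F(A)\zeta(\mathbb R\times[0,t])$$
is a Kiefer process for $F$. For symmetric $f\in L^2(F^m)$ let $W_t(f)$ be the $m$-fold Wiener–Itô integral of $(\pi f)\otimes1_{[0,t]^m}$ with respect to $\zeta$. It is a function of $K$ alone and a martingale in $t$, and
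$$EW_t^2(f)=m!\,t^m\|\pi f\|_2^2 .$$
We write $Lu=\log\max(|u|,e)$ and $LLu=L(Lu)$.

Dehling, Denker and Philipp [5, Theorem 2] proved the following for $m=2$. If

$$E(h\,Lh)^2+E(w\,Lw)^2<\infty,\tag{1.3}$$

then the observations and a Kiefer process can be constructed together so that

$$V_n(h)-W_n(h)-nEw=o(n\,LLn)\quad\text{a.s.}\tag{1.4}$$

Our purpose is to find the exact hypothesis for this error term and the exact error term for this hypothesis.

Call a continuous function $\ell:[0,\infty)\to(0,\infty)$ *admissible* if $\ell(v)/\ell(u)$ is bounded away from $0$ and $\infty$ for $2\le u\le v\le u^2$. The functions $(Lu)^a(LLu)^b$ with real $a,b$ are admissible. Nonzero powers of $u$ are not. Put

$$c(n)=n^{m/2}\ell(n),\qquad c_k=c(2^k),\qquad \psi(u)=u^2/\ell^2(|u|).$$

With $\Psi_I=E_{I^c}\psi(h)$ we define the truncated kernels

$$h_k=h\,1\{\Psi_I\le2^{k|I|}\text{ for all nonempty }I\subset[m]\},\qquad k\ge1.\tag{1.5}$$

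They are bounded and symmetric.

**Theorem 1.** *Let $h$ be a symmetric Borel kernel of order $m\ge2$ and let $\ell$ be admissible. The following are equivalent.*

(a) *$E\psi(h)<\infty$ and $h$ is degenerate.*

(b) *There are nonrandom symmetric kernels $f_k\in L^2(F^m)$ and a joint construction of $\{X_i\}$ and a Kiefer process for $F$ such that*

$$\max_{n\le2^k}|U_n(h)-W_n(f_k)|=o(c_k)\quad\text{a.s.}\tag{1.6}$$

(c) *Statement* (b) *holds with $O(c_k)$ in place of $o(c_k)$.*

*Under* (a) *one can take $f_k=h_k$.*

In particular, (a) gives $U_n(h)-W_n(h_{\lceil\log_2n\rceil})=o(c(n))$ a.s. For degenerate kernels of order two, three cases of the theorem are as follows.

| Error term | Necessary and sufficient condition |
|---|---|
| $o(n\,LLn)$ | $E(h/LLh)^2<\infty$ |
| $o(n)$ | $Eh^2<\infty$ |
| $o(n/Ln)$ | $E(h\,Lh)^2<\infty$ |

**Theorem 2.** *Let $h$ be a symmetric degenerate kernel of order two and let $\ell$ be admissible. There are symmetric $f_k\in L^2(F^2)$, real numbers $\mu_k$ and a joint construction of $\{X_i\}$ and a Kiefer process for $F$ such that*

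$$\max_{n\le2^k}|V_n(h)-W_n(f_k)-n\mu_k|=o(c_k)\quad\text{a.s.}\tag{1.7}$$

*if and only if*

$$E\psi(h)<\infty\quad\text{and}\quad E\big(|w|/\ell(|w|)\big)<\infty.\tag{1.8}$$

*The same is true with $O(c_k)$ in* (1.7). *Under* (1.8) *one can take $f_k=h_k$ and $\mu_k=Ew1\{|w|\le c_k\}$.*

The integrand must be allowed to depend on $k$. If $Eh^2=\infty$, then $W_n(h)$ is not defined. If only $Eh^2<\infty$ is assumed, the untruncated kernel admits in general no error term better than $o(n\,LLn)$; see Sect. 7.3. For nonincreasing $\ell$, however, the truncation can be removed at the price of a power of $LLn$.

**Corollary 1.** *Let $\ell$ be admissible and nonincreasing, and assume* (a). *Then $h\in L^2(F^m)$, and in the construction of Theorem 1 the quantity $\max_{n\le N}|U_n(h)-W_n(h)|$ is $o(c(N))$ in probability and $o(c(N)(LLN)^{m/2})$ almost surely.*

Take $\ell=1/L$ and apply the classical law of the iterated logarithm to the diagonal. We find that under (1.3), and with the same approximating process, the error in (1.4) can be reduced to $o(n\,LLn/Ln)$.

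**Corollary 2.** *If $h$ is a symmetric Borel kernel with $U_n(h)=O((n\,LLn)^{m/2})$ a.s., then* (1.6) *holds with $\ell=(LL)^{m/2}$ and $f_k=h_k$.*

The results of [5] were extended in [6] to kernels of any order with values in a Hilbert space. Arcones and Giné [2] proved the law of the iterated logarithm for degenerate kernels under $Eh^2<\infty$. The case $\ell=1$ of Corollary 1 is stated for $m=2$ in [5, Corollary 2], and for general $m$ it can be deduced from [2] by finite rank approximation. We do not count that case as new.

The kernels obeying the bounded law of the iterated logarithm were characterized by Giné, Kwapień, Latała and Zinn [8] for $m=2$, and by Adamczak and Latała [1] for all $m$. These kernels can have infinite variance, and Corollary 2 supplies an invariance principle for all of them. Recent work on sequential inference [3, Theorem 4] still uses hypothesis (1.3) with an error of order $n\,LLn$. For $m\ge2$ we know of no earlier converse, and of no almost sure approximation with error $o(n^{m/2})$ under a second moment alone.

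Our model is the theory of partial sums. Major [15] obtained the error $o(n^{1/2})$ under a second moment by adjusting the variances of the Gaussian summands. Einmahl [7, Theorem 2] has a version for infinite variance.

Several tools are borrowed. Truncation by conditional moments, and the second moment argument in Sect. 5, follow ideas of [1, 8, 13]. The replacement method for multilinear forms is that of Rotar' [17] and of Mossel, O'Donnell and Oleszkiewicz [16], and the use of smoothing to obtain couplings goes back at least to Yurinskii [20]. We combine these with Goldstein's coupling theorem [11] in order to treat all sample sizes at once.

Moment bounds are collected in Sect. 2, and the coupling is constructed in Sect. 3. Theorem 1 is proved in Sects. 4 and 5, and the remaining results in Sect. 6. Examples follow in Sect. 7.

## 2. Preliminaries

The symbol $\ll$ denotes an inequality up to a nonrandom constant, and $\asymp$ means that it holds in both directions. In almost sure $O$-statements the constant may be random.

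Put $\ell_k=\ell(2^k)$. Iterating the definition of admissibility, we find $\kappa>0$ such that for $j,k\ge1$ and each fixed $C$

$$k^{-\kappa}\ll\ell_k\ll k^\kappa,\qquad \ell_j/\ell_k\ll(1+|k-j|)^\kappa,\tag{2.1}$$

$$\ell(u)\asymp\ell_k\quad\text{for }2^{k/8}\le u\le C2^{mk}.\tag{2.2}$$

Hence $c(s)\ll c(t)$ for $1\le s\le t$, and $c(n)\asymp c_k$ for $n\asymp2^k$. Also $|u|^p\ll1+\psi(u)\ll1+u^4$ for each $0<p<2$.

Take $K$ independent of $\{X_i\}$ and put

$$D_i=\delta_{X_i}-F,\qquad G_i=K(\cdot,i)-K(\cdot,i-1).$$

A *hybrid sequence* is a sequence $\xi=\{\xi_i\}$ in which each $\xi_i$ is $D_i$ or $G_i$, the choice being nonrandom. A *step kernel* is a finite linear combination of indicators of products of Borel sets.

For a step kernel $f$ and distinct $i_1,\dots,i_m$, the variable $(\xi_{i_1}\otimes\dots\otimes\xi_{i_m})(f)$ is defined by multilinearity. Since $D_i$ and $G_i$ are centered and have the same covariance, its second moment is $\|\pi f\|_2^2$. The definition therefore extends to $f\in L^2(F^m)$.

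Let $S(B_1,\dots,B_m;f)$ be the sum of these variables over the tuples of distinct indices in $B_1\times\dots\times B_m$. Put

$$S_n(f;\xi)=S([n],\dots,[n];f),\qquad Z_n(f)=S_n(f;G).$$

Then $S_n(f;\xi)$ is a martingale with $S_0=0$, and $S_n(f;D)=U_n(\pi f)$. Let $\Delta_iS_n(f;\xi)$ be the sum of those terms of $S_n(f;\xi)$ that contain the index $i$.

Color the indices independently and uniformly with $m$ colors, and let $A_r$ be the set of elements of $B_r$ having color $r$. Averaging over the colorings gives

$$S(B_1,\dots,B_m;f)=m^m\,\mathrm{Ave}\;S(A_1,\dots,A_m;f).\tag{2.3}$$

This standard device reduces norm estimates to the case of disjoint index sets. Finally, set

$$M_I(f)=E_I(E_{I^c}|f|^2)^2,\qquad \rho_N(f)=\sum_{I\ne\emptyset}N^{-|I|}M_I(f).$$

The first lemma is a fourth moment inequality of the type proved in [9], adapted to hybrid sequences.

**Lemma 2.1.** *Let $f\in L^4(F^m)$ be symmetric. For every hybrid sequence, all integers $0\le s<t\le N$ and all $i\le n\le N$,*

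$$E\max_{s\le u\le t}|S_u-S_s|^4\ll N^{2m}\Big[\Big(\frac{t-s}N\Big)^2\|f\|_2^4+\frac{t-s}N\rho_N(f)\Big],\tag{2.4}$$

$$E|\Delta_iS_n|^3\ll N^{3m/2-1}\|f\|_2\,\rho_N(f)^{1/2}.\tag{2.5}$$

*The constants depend only on $m$.*

*Proof.* We first show that for disjoint finite sets $A_r$

$$E|S(A_1,\dots,A_m;f)|^4\ll\sum_{I\subset[m]}M_I(f)\prod_{r\in I}|A_r|\prod_{r\notin I}|A_r|^2.\tag{2.6}$$

By approximation in $L^4$ it suffices to treat step kernels. We allow them to take values in a Euclidean space $H$ and use induction on $m$.

For $m=1$ the vectors $Y_i=\xi_i(f)$ are independent and centered, with $E|Y_i|^2\le E|f|^2$ and $E|Y_i|^4\le16E|f|^4$. So (2.6) follows from
$$E\Big|\sum Y_i\Big|^4\le3\Big(\sum E|Y_i|^2\Big)^2+\sum E|Y_i|^4 .$$

For $m>1$ put $u(x)=S(A_2,\dots,A_m;f(x,\cdot))$. Conditioning on the $\xi_i$ with $i\notin A_1$, we bound the left side of (2.6) by a constant times

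$$|A_1|^2E\Big(\int|u|^2dF\Big)^2+|A_1|\int E|u(x)|^4\,dF(x).$$

To the first term apply the induction hypothesis, regarding $f$ as a kernel in $x_2,\dots,x_m$ with values in a finite dimensional subspace of $L^2(F;H)$. This gives the terms of (2.6) with $1\notin I$. To the second term apply it for each fixed $x$. This gives the terms with $1\in I$, and (2.6) is proved.

Now let $B_1,\dots,B_m\subset[N]$, one of these sets having $b$ elements. By (2.3) and (2.6),

$$E|S(B_1,\dots,B_m;f)|^4\ll N^{2m}\big[(b/N)^2\|f\|_2^4+(b/N)\rho_N(f)\big].\tag{2.7}$$

The set $[t]^m\setminus[s]^m$ is the disjoint union of the $m$ products $[s]^{r-1}\times(s,t]\times[t]^{m-r}$. Thus (2.7) and Doob's inequality give (2.4).

Next, $\Delta_iS_n=mS(\{i\},[n],\dots,[n];f)$ and $\|f\|_2^4\le M_{\{1\}}(f)\le N\rho_N(f)$. Hence (2.7) with $b=1$ gives $E|\Delta_iS_n|^4\ll N^{2m-1}\rho_N(f)$. By orthogonality, $E|\Delta_iS_n|^2\ll N^{m-1}\|f\|_2^2$. The Cauchy–Schwarz inequality yields (2.5). □

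**Lemma 2.2.** *Let $f$ be an integrable kernel of order $m\ge1$, not necessarily symmetric. For $I\subset[m]$ and $1\le p\le2$, with constants depending only on $m$,*

$$E|U_N(\pi f)|\ll N^{(m+|I|)/2}E_I(E_{I^c}f^2)^{1/2},\tag{2.8}$$

$$\|U_N(\pi f)\|_p\ll N^{m/p}\|f\|_p.\tag{2.9}$$

*Proof.* By (2.3) we may sum over a product of disjoint subsets of $[N]$. Factor $\pi=\pi_I\pi_{I^c}$ according to the variables. Fix the indices $i_r$, $r\in I$, for which there are at most $N^{|I|}$ choices.

Given the corresponding observations, the terms $(\pi_{I^c}f)(X_{i_1},\dots,X_{i_m})$ are orthogonal. So their sum over the other indices has $L^1$-norm at most $N^{(m-|I|)/2}E_I(E_{I^c}f^2)^{1/2}$. Applying $\pi_I$ increases this norm by a factor of at most $2^{|I|}$. This proves (2.8).

Inequality (2.9) is trivial for $p=1$ and follows from orthogonality for $p=2$. Interpolation gives the other cases. □

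We shall use hypercontractivity in the following form [12, Chap. 5]. An $m$-fold Wiener–Itô integral $Y$ satisfies

$$\|Y\|_p\le(p-1)^{m/2}\|Y\|_2,\qquad p\ge2.\tag{2.10}$$

The same bound holds for homogeneous multilinear forms of degree $m$ in independent random signs [4, Sect. 3.2]. The Paley–Zygmund inequality also gives:

(2.11) *A family of random variables that is bounded in probability and satisfies $\|Y\|_4\ll\|Y\|_2<\infty$ uniformly is bounded in $L^2$.*

**Lemma 2.3.** *For symmetric $f,f_1,f_2,\ldots\in L^2(F^m)$,*

$$E\max_{n\le N}|W_n(f)-Z_n(f)|^2\ll N^{m-1}\|f\|_2^2,\tag{2.12}$$

$$\max_{n\le2^k}|W_n(f_k)|=O\big((2^k\log k)^{m/2}\|\pi f_k\|_2\big)\quad\text{a.s.}\tag{2.13}$$

*Proof.* The difference $W_n(f)-Z_n(f)$ is the multiple integral of $(\pi f)\otimes1_{C_n}$. Here $C_n$ is the union of those unit cubes of $[0,n]^m$ whose indices are not all distinct. This difference is a martingale in $n$, and $C_n$ has volume $\ll n^{m-1}$. Doob's inequality gives (2.12).

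For (2.13) let $k\ge3$ and $p=2\log k$. By Doob's inequality and (2.10), the maximum has $L^p$-norm $\ll(2^k\log k)^{m/2}\|\pi f_k\|_2$. It exceeds $e$ times its $L^p$-norm with probability at most $e^{-p}=k^{-2}$, which is summable. □

## 3. A Coupling for Countably Many Statistics

We need the following theorem of Goldstein [11, Theorem 2.1]; see also [19, Chap. 4].

*If the laws of two sequences of real random variables agree on the tail $\sigma$-field of $\mathbb R^{\mathbb N}$, then the sequences can be realized on one probability space so that almost surely they differ in only finitely many places.*

**Proposition 3.1.** *For $\alpha\ge1$ let $f_\alpha$ be a bounded symmetric kernel, $n_\alpha$ a positive integer and $s_\alpha>0$. Put*

$$\lambda_{i\alpha}=\sup_\xi\|\Delta_iS_{n_\alpha}(f_\alpha;\xi)\|_3,\qquad \Lambda_\alpha=\Big(\sum_i\lambda_{i\alpha}^3\Big)^{1/3},$$

*the supremum being over all hybrid sequences. If $\sum_\alpha\Lambda_\alpha/s_\alpha<\infty$, then $\{X_i\}$ and $K$ can be constructed jointly so that almost surely*

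$$|U_{n_\alpha}(\pi f_\alpha)-Z_{n_\alpha}(f_\alpha)|\le2s_\alpha\quad\text{for all but finitely many }\alpha.$$

*Proof.* Put $Y_\alpha(\xi)=S_{n_\alpha}(f_\alpha;\xi)/s_\alpha$. Fix a smooth probability density $\theta$ supported in $[-1,1]$. Let $\eta_1,\eta_2,\dots$ be independent with density $\theta$, and independent of everything else.

For a finite set $J$ of indices and a Borel set $B\subset\mathbb R^J$ define

$$\varphi(y)=P(y+\eta_J\in B)=\int_B\prod_{\alpha\in J}\theta(z_\alpha-y_\alpha)\,dz.$$

Each partial derivative of $\varphi$ of order at most three is bounded by a product of at most three of the numbers $\|\theta'\|_1,\|\theta''\|_1,\|\theta'''\|_1$. This bound depends neither on $J$ nor on $B$.

Replace $D_i$ by $G_i$ for one index $i$ after another. Only finitely many steps affect $Y_J=(Y_\alpha)_{\alpha\in J}$. At step $i$ write $Y_J=Y^0+\Delta$, where $\Delta_\alpha=\Delta_iS_{n_\alpha}(f_\alpha;\xi)/s_\alpha$ and $Y^0$ does not involve $\xi_i$.

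Given the other members of $\xi$, the vector $\Delta$ has mean zero, and its covariance matrix is the same for $\xi_i=D_i$ as for $\xi_i=G_i$. For step kernels this holds because $\Delta$ is linear in finitely many values of $\xi_i$. The general case follows by approximation in $L^2$.

Expand $\varphi$ about $Y^0$. The expectations of the terms of order at most two are unchanged by the replacement. So step $i$ changes $E\varphi(Y_J)$ by at most a constant times

$$\sup_\xi E\Big(\sum_{\alpha\in J}|\Delta_\alpha|\Big)^3\le\Big(\sum_{\alpha\in J}\lambda_{i\alpha}/s_\alpha\Big)^3.$$

Summing over $i$ and using Minkowski's inequality, we obtain

$$|P(Y_J(D)+\eta_J\in B)-P(Y_J(G)+\eta_J\in B)|\ll\Big(\sum_{\alpha\in J}\Lambda_\alpha/s_\alpha\Big)^3.\tag{3.1}$$

Borel sets of sequences can be approximated by cylinder sets under both laws at once. By (3.1), the total variation distance between the laws of $(Y_\alpha(D)+\eta_\alpha)_{\alpha\ge a}$ and $(Y_\alpha(G)+\eta_\alpha)_{\alpha\ge a}$ therefore tends to zero as $a\to\infty$. Hence the two laws agree on the tail $\sigma$-field. Goldstein's theorem provides versions $Y',Y''$ of the two sequences that are eventually equal.

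Given $(Y',Y'')$, draw $(\{X_i\},\eta')$ from the regular conditional law of $(\{X_i\},\eta)$ given $Y(D)+\eta=Y'$. Likewise draw $(\zeta,\eta'')$ from that of $(\zeta,\eta)$ given $Y(G)+\eta=Y''$. These conditional laws exist because $\zeta$ is determined by a sequence of independent normal variables.

Then $\{X_i\}$ and $\zeta$ have the right laws, and $Y_\alpha(D)-Y_\alpha(G)=\eta''_\alpha-\eta'_\alpha\in[-2,2]$ for all large $\alpha$. □

## 4. Proof of Theorem 1: Sufficiency

Assume (a). The plan is to cut $h$ into bounded layers $g_j$ and to sort them, at sample size $2^k$, into three groups.

1. The layers with $j>k$ are discarded by a first moment bound.
2. A layer with $j\le k$ is discarded by a fourth moment bound as long as $k-j$ is below a waiting time. The smaller the layer, the longer it waits.
3. The remaining layers are coupled by Proposition 3.1.

The waiting times make the series in that proposition converge without any additional moment.

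Let $T(x)$ be the least $j\ge1$ such that $\Psi_I(x)\le2^{j|I|}$ for all $I\neq\emptyset$. This function is symmetric and finite a.e. Put

$$g_j=h1\{T=j\},\qquad a_j=\|g_j\|_2^2/\ell_j^2,\qquad b_j=\sum_{I\ne\emptyset}2^{j|I|}F^m\big(\Psi_I>2^{(j-1)|I|}\big).$$

Then $h_k=\sum_{j\le k}g_j$. Since $E\Psi_I=E\psi(h)<\infty$, we have

$$\sum_jb_j<\infty,\qquad F^m(T=j)\le2^{-j}b_j\quad(j\ge2).\tag{4.1}$$

**Lemma 4.1.** *We have $\sum a_j<\infty$, and*

$$E_{I^c}g_j^2\ll2^{j|I|}\ell_j^2\qquad(I\ne\emptyset),\tag{4.2}$$

$$\rho_{2^k}(g_j)\ll2^{-(k-j)}a_j\ell_j^4\qquad(j\le k).\tag{4.3}$$

*Proof.* On $\{T=j\}$ we have $\psi(h)\le2^{jm}$ and hence $|h|\ll2^{jm}$. If also $|h|\ge2^{j/8}$, then $h^2\ll\ell_j^2\psi(h)$ by (2.2). Otherwise $h^2\le2^{j/4}\ll\ell_j^22^{j/2}$. Thus

$$g_j^2\ll\ell_j^2\,(\psi(h)+2^{j/2})\,1\{T=j\}.\tag{4.4}$$

Integrating and using (4.1), we get $\sum a_j<\infty$.

The function $\Psi_I$ depends only on $x_I=(x_r)_{r\in I}$. If $\Psi_I(x_I)>2^{j|I|}$, the left side of (4.2) vanishes. Otherwise (4.2) follows by applying $E_{I^c}$ to (4.4).

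Finally, (4.2) gives $M_I(g_j)\ll2^{j|I|}a_j\ell_j^4$, which implies (4.3). □

**Lemma 4.2.** *Almost surely, $\max_{n\le2^k}|U_n(\pi(h-h_k))|=o(c_k)$.*

*Proof.* For $j\ge2$ we can write $g_j=\sum_{I\ne\emptyset}g_{j,I}$ with
$$|g_{j,I}|\le|g_j|\,1\{\Psi_I>2^{(j-1)|I|}\}.$$
By (4.2),
$$E_I(E_{I^c}g_{j,I}^2)^{1/2}\ll2^{-j|I|/2}\ell_jb_j .$$
For $j>k$, relations (2.8) and (2.1) now give

$$E|U_{2^k}(\pi g_j)|\ll2^{km/2}2^{-(j-k)/2}\ell_jb_j\ll c_k2^{-(j-k)/3}b_j.$$

Since $h-h_k=\sum_{j>k}g_j$ in $L^1$, it follows from (4.1) that
$$\sum_kc_k^{-1}E|U_{2^k}(\pi(h-h_k))|<\infty .$$
Doob's weak type inequality and the Borel–Cantelli lemma finish the proof. □

For a pair $(j,k)$ with $j\le k$ write $d=k-j$. Call the pair *early* if $a_j<2^{-d/100}$, and *late* otherwise. For fixed $j$, the numbers $2^{-d/100}$ belonging to late pairs form a geometric sequence whose first term is at most $a_j$. Therefore

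$$\sum_{(j,k)\text{ late}}2^{-d/100}\ll\sum_ja_j<\infty.\tag{4.5}$$

Write $h_k=h_k'+h_k''$, where $h_k'$ is the sum of the $g_j$ with $(j,k)$ early and $h_k''$ is the sum of those with $(j,k)$ late. By (2.1),

$$\sigma_{jk}:=2^{km/2}\ell_j\ll(1+d)^\kappa c_k.\tag{4.6}$$

**Lemma 4.3.** *For $\xi=D$ and for $\xi=G$, almost surely $\max_{n\le2^k}|S_n(h_k';\xi)|=o(c_k)$.*

*Proof.* For an early pair, (2.4), (4.3) and (4.6) give

$$\Big\|\max_{n\le2^k}|S_n(g_j;\xi)|\Big\|_4\ll\sigma_{jk}(a_j^2+2^{-d}a_j)^{1/4}\ll c_k\,\gamma_d\,a_j^{1/4},$$

where $\gamma_d=(1+d)^\kappa2^{-d/400}$ is summable. By the inequalities of Minkowski and Hölder,

$$c_k^{-4}E\max_{n\le2^k}|S_n(h_k';\xi)|^4\ll\Big(\sum_{j\le k}\gamma_{k-j}a_j^{1/4}\Big)^4\ll\sum_{j\le k}\gamma_{k-j}a_j.$$

The right side is summable in $k$, and the assertion follows. □

**Lemma 4.4.** *There is a joint construction of $\{X_i\}$ and $K$ such that almost surely*
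$$\max_{n\le2^k}|U_n(\pi h_k'')-Z_n(h_k'')|=o(c_k).$$

*Proof.* We may assume that late pairs exist. For each late pair put

$$q=2^{\lfloor d/20\rfloor},\qquad t_r=r2^k/q\quad(0\le r\le q),\qquad s_{jk}=\sigma_{jk}2^{-d/20}.$$

The $t_r$ are integers. We apply Proposition 3.1 to an enumeration of the triples $\alpha=(j,k,r)$ with $(j,k)$ late and $1\le r\le q$, taking $f_\alpha=g_j$, $n_\alpha=t_r$ and $s_\alpha=s_{jk}$.

The $a_j$ are bounded, so (2.5) and (4.3) give $\Lambda_\alpha\ll\sigma_{jk}2^{-d/6}$. By (4.5),

$$\sum_\alpha\Lambda_\alpha/s_\alpha\ll\sum_{(j,k)\text{ late}}2^{d/20}\,2^{d/20-d/6}=\sum_{(j,k)\text{ late}}2^{-d/15}<\infty.$$

We thus obtain a construction in which, almost surely for all large $k$,

$$|U_{t_r}(\pi g_j)-Z_{t_r}(g_j)|\le2s_{jk}\quad\text{for all late }(j,k)\text{ and }0\le r\le q.\tag{4.7}$$

To pass from the grid to all $n$, let

$$\omega_{jk}(\xi)=\max_{1\le r\le q}\ \max_{t_{r-1}\le n\le t_r}|S_n(g_j;\xi)-S_{t_{r-1}}(g_j;\xi)|.$$

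For $\xi=D$ and for $\xi=G$ the law of this variable does not depend on the coupling. By (2.4) and (4.3),

$$E\omega_{jk}^4(\xi)\ll q\,\sigma_{jk}^4\,(q^{-2}+q^{-1}2^{-d})\ll\sigma_{jk}^42^{-d/20}.$$

Hence $e_{jk}=2s_{jk}+\omega_{jk}(D)+\omega_{jk}(G)$ satisfies
$$Ee_{jk}\ll\sigma_{jk}2^{-d/80}\ll c_k2^{-d/100}.$$
By (4.5), the sum of $e_{jk}/c_k$ over all late pairs is almost surely finite. In particular,
$$\sum_{j:\,(j,k)\text{ late}}e_{jk}=o(c_k)\quad\text{a.s.}$$
By (4.7), this sum bounds the maximum in the lemma for all large $k$. □

Since $h=\pi h$ a.e., Lemmas 4.2–4.4 show that
$$\max_{n\le2^k}|U_n(h)-Z_n(h_k)|=o(c_k)\quad\text{a.s.}$$
Moreover, $\|h_k\|_2^2=\sum_{j\le k}a_j\ell_j^2\ll k^{2\kappa}$. So (2.12) gives

$$\sum_kc_k^{-2}E\max_{n\le2^k}|W_n(h_k)-Z_n(h_k)|^2\ll\sum_kk^{4\kappa}2^{-k}<\infty.$$

This proves (b) with $f_k=h_k$.

## 5. Proof of Theorem 1: Necessity

Clearly (b) implies (c). To deduce (a) from (c), we first show that an approximable sequence has small increments. The drift in Lemma 5.1 and the function $v$ in Proposition 5.2 are needed only for Theorem 2.

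**Lemma 5.1.** *Let $f_k\in L^2(F^m)$ be symmetric, let $\mu_k$ be real numbers, and let $Y_n$ be random variables such that*
$$\max_{n\le2^k}|Y_n-W_n(f_k)-n\mu_k|=O(c_k)\quad\text{a.s.}$$
*Then almost surely $Y_n-Y_{n-1}=O(c(n))$ and $Y_n=O(n^{m/2+1/8})$.*

*Proof.* Compare the approximations with indices $k$ and $k+1$ at $n=2^k$. This gives

$$W_{2^k}(f_{k+1}-f_k)+2^k(\mu_{k+1}-\mu_k)=O(c_k)\quad\text{a.s.}$$

By (2.10) and (2.11), the left side has $L^2$-norm $\ll c_k$. Its two terms are orthogonal, so
$$\|\pi(f_{k+1}-f_k)\|_2\ll\ell_k,\qquad|\mu_{k+1}-\mu_k|\ll2^{-k}c_k .$$
Summation yields

$$\|\pi f_k\|_2\ll k^{\kappa+1},\qquad|\mu_k|\ll k^{\kappa+1}2^{k(m/2-1)}.$$

The second assertion now follows from (2.13).

For $n\le2^k$, inequality (2.10) gives $\|W_n(f_k)-W_{n-1}(f_k)\|_4\ll2^{k(m-1)/2}k^{\kappa+1}$. Hence

$$P\Big(\max_{n\le2^k}|W_n(f_k)-W_{n-1}(f_k)|>c_k\Big)\ll2^{-k}k^{8\kappa+4}.$$

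This is summable, and $\mu_k=o(c_k)$. The first assertion follows. □

**Proposition 5.2.** *Let $h$ be a symmetric Borel kernel of order $m\ge2$. Suppose that for some Borel function $v$*

$$U_n(h)-U_{n-1}(h)+v(X_n)=O(c(n))\quad\text{a.s.}\tag{5.1}$$

*Then $E\psi(h)<\infty$.*

The proof rests on two lemmas. An *array of side $n$* is a family $y=(y^r_t:r\in[m],\,t\in[n])$ of real numbers, where $r$ labels the rows. For $\mathbf i\in[n]^m$ put $y_{\mathbf i}=(y^1_{i_1},\dots,y^m_{i_m})$, and let

$$Q(y)=\max_{r\in[m]}\ \max_{t\in[n]}\ \sum_{\mathbf i:\,i_r=t}h^2(y_{\mathbf i}).$$

The value $Q(y)$ is unchanged by permutations within a row, and it does not decrease when the array is enlarged. A *random array* has independent entries with law $F$. Let $Q_n$ be the value of $Q$ for a random array of side $n$.

**Lemma 5.3.** *Under* (5.1) *there is a constant $C_0$ such that the numbers $p_k=P(Q_{2^{k+1}}>C_0c_k^2)$ are summable.*

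*Proof.* Let $A\subset\mathbb N$ be infinite and nonrandom. The subsequence $(X_i)_{i\in A}$ has the same law as the whole sequence, and $c(s)\ll c(t)$ for $s\le t$. So (5.1) implies that almost surely

$$m!\sum_{J\subset A\cap[t-1],\ |J|=m-1}h(X_J,X_t)+v(X_t)=O(c(t)),\qquad t\in A.\tag{5.2}$$

Let $A_1,\dots,A_m$ be disjoint, with $A_m$ infinite. For each $R\subset[m-1]$ apply (5.2) to $A_m\cup\bigcup_{r\in R}A_r$, and add the results with the signs $(-1)^{m-1-|R|}$. The term $v(X_t)$ cancels. A set $J$ survives only if it meets each of $A_1,\dots,A_{m-1}$. Thus almost surely

$$\sum_{i_r\in A_r\cap[t-1],\ r<m}h(X_{i_1},\dots,X_{i_{m-1}},X_t)=O(c(t)),\qquad t\in A_m.\tag{5.3}$$

From now on let $A_r$ be the residue class of $r$ modulo $m$. Given a nonrandom sequence of signs $\varepsilon_i$, split each $A_r$ with $r<m$ according to the sign, and apply (5.3) to the $2^{m-1}$ resulting systems. It follows that (5.3) remains true when the factor $\varepsilon_{i_1}\cdots\varepsilon_{i_{m-1}}$ is inserted.

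By Fubini's theorem, for almost every realization of $\{X_i\}$ this signed bound holds almost surely with respect to independent random signs. Fix such a realization and apply hypercontractivity and (2.11) to the signs. We obtain, almost surely,

$$\sum_{i_r\in A_r\cap[t-1],\ r<m}h^2(X_{i_1},\dots,X_{i_{m-1}},X_t)=O(c^2(t)),\qquad t\in A_m.\tag{5.4}$$

For each $k$ form a random array of side $2^k$ as follows. For $r<m$, row $r$ consists of the $X_i$ with $i\in A_r\cap(m2^k,2m2^k]$. Row $m$ consists of the $X_i$ with $i\in A_m\cap(2m2^k,3m2^k]$. These arrays are independent.

Let $Q^{(k)}$ be the term $r=m$ in the definition of $Q$, evaluated for the $k$-th array. By (5.4), $\sup_kQ^{(k)}/c_k^2<\infty$ a.s. The second Borel–Cantelli lemma shows that $\sum_kP(Q^{(k)}>Cc_k^2)<\infty$ for some constant $C$.

By the symmetry of $h$, we have $P(Q_{2^k}>Cc_k^2)\le mP(Q^{(k)}>Cc_k^2)$. Since $c_{k+1}\asymp c_k$, the lemma follows. □

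For $x\in\mathbb R^m$ let $Q_n(x)$ be the value of $Q$ for an array of side $n$ with $y_{(1,\dots,1)}=x$ and all other entries independent with law $F$. Define the Borel sets

$$\Gamma_k=\{x:P(Q_{2^k}(x)\le C_0c_k^2)\ge\tfrac12\}.$$

**Lemma 5.4.** *Let $n=2^k$. For every nonempty $I\subset[m]$,*

$$E_{I^c}(h^21_{\Gamma_k})\le2C_0c_k^2\,n^{-(m-|I|)}\quad\text{everywhere.}\tag{5.5}$$

*For a random array $y$ of side $n$,*

$$P(y_{\mathbf i}\notin\Gamma_k\text{ for some }\mathbf i\in[n]^m)\le2p_k.\tag{5.6}$$

*Proof.* Fix $x_I$. Take an array of side $n$ with $y^r_1=x_r$ for $r\in I$ and all other entries independent with law $F$. Let $\Omega_0$ be the event $Q(y)\le C_0c_k^2$. By the definition of $\Gamma_k$, the left side of (5.5) is at most $2Eh^2(y_{(1,\dots,1)})1_{\Omega_0}$. Permuting the entries within the rows outside $I$, we see that this equals

$$2n^{-(m-|I|)}E\Big(1_{\Omega_0}\sum_{\mathbf i:\ i_r=1\text{ for }r\in I}h^2(y_{\mathbf i})\Big).$$

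Since $I\ne\emptyset$, the sum is at most $Q(y)$. This proves (5.5).

For (5.6), enlarge $y$ to side $2n$ by new independent entries. Condition on $y$, and suppose that some $y_{\mathbf i}$ lies outside $\Gamma_k$. The first such tuple, together with $n-1$ new entries from each row, forms an array whose $Q$ exceeds $C_0c_k^2$ with conditional probability greater than $\frac12$. The same is then true of the whole enlarged array. So $p_k$ is at least half the probability in (5.6). □

*Proof of Proposition 5.2.* Let $\tau(x)$ be the least $k\ge1$ with $x\in\Gamma_k$. Let $y$ be a random array of side $n=2^k$. The $n$ tuples $y_{(t,\dots,t)}$ are independent, so (5.6) gives $F^m(\Gamma_k)^n\ge1-2p_k$. Since $p_k\to0$,

$$F^m(\tau>k)\ll2^{-k}.\tag{5.7}$$

Put
$$u_k=c_k^{-2}h^21\{\tau=k+1\},\qquad H_k=\sum_{\mathbf i\in[n]^m}u_k(y_{\mathbf i}).$$
The function $u_k$ vanishes outside $\Gamma_{k+1}$. By (5.5) it is therefore bounded, and $E_{I^c}u_k\ll n^{-(m-|I|)}$ for $I\ne\emptyset$. Classify the pairs of tuples by the set $I$ of coordinates in which they agree. We get, for a constant $C_1$,

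$$EH_k^2\le(EH_k)^2+\sum_{I\ne\emptyset}n^{2m-|I|}E_I(E_{I^c}u_k)^2\le(EH_k)^2+C_1EH_k.$$

The function $u_k$ also vanishes on $\Gamma_k$. Hence (5.6) and the Cauchy–Schwarz inequality give

$$2p_k\ge P(H_k>0)\ge\frac{EH_k}{EH_k+C_1}.$$

Thus $EH_k\ll p_k$ for large $k$. But $EH_k=\ell_k^{-2}Eh^21\{\tau=k+1\}$, so

$$\sum_k\ell_k^{-2}Eh^21\{\tau=k\}<\infty.\tag{5.8}$$

On $\{\tau=k\}$ we have $|h|\ll c_k\ll2^{km}$, by (5.5) with $I=[m]$. Distinguishing the cases $|h|\ge2^{k/8}$ and $|h|<2^{k/8}$ and using (2.2), we find that on this set
$$\psi(h)\ll\ell_k^{-2}h^2+2^{k/2}.$$
Now (5.7) and (5.8) show that $E\psi(h)<\infty$. □

We can now complete the proof of Theorem 1. Assume (c). By Lemma 5.1 and Proposition 5.2, $E\psi(h)<\infty$ and $U_n(h)=O(n^{m/2+1/8})$ a.s. It remains to show that $h$ is degenerate.

Choose $p\in(1,2)$ with $m/p\le m/2+1/8$. Then $h\in L^p$, and Hoeffding's decomposition [4, Sect. 3.5] reads

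$$U_n(h)=\sum_{s=0}^m\binom ms\frac{(n-s)!}{(n-m)!}\,U_n(h^{(s)}).$$

For $s\ge1$ the kernel $h^{(s)}\in L^p$ is symmetric and degenerate of order $s$, and $U_n(h^{(0)})=h^{(0)}=Eh$.

Suppose that $h$ is not degenerate, and let $r<m$ be the least index with $h^{(r)}\ne0$. By (2.9), the terms with $s>r$ are $O(n^{m-r/2-3/8})$ in probability. So is $U_n(h)$. It follows that

$$n^{-r/2}U_n(h^{(r)})\to0\quad\text{in probability.}\tag{5.9}$$

For $r=0$ this is a contradiction. For $r\ge1$ we use two known results on a symmetric kernel $g$ of order $r$.

- If $n^{-r/2}U_n(g)$ is bounded in probability, then $g$ is square integrable and degenerate (Giné and Zinn [10]).
- If $g$ is square integrable and degenerate, then $n^{-r/2}U_n(g)$ converges in law to a variable with variance $r!\,\|g\|_2^2$ (Rubin and Vitale [18]).

Together with (5.9) they give $h^{(r)}=0$, again a contradiction. Hence (a) holds. □

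## 6. Proof of Theorem 2 and of the Corollaries

*Proof of Theorem 2.* Here $c_k=2^k\ell_k$. By (2.1) and (2.2), for fixed $C>0$ and large $u$, the largest $k$ with $Cc_k<u$ satisfies $2^k\asymp u/\ell(u)$. Hence, for each $C>0$, the second condition in (1.8) is equivalent to

$$\sum_k2^kP(|w(X_1)|>Cc_k)<\infty.\tag{6.1}$$

Assume (1.8). By (6.1), almost surely $\max_{i\le2^k}|w(X_i)|\le c_k$ for all large $k$. Considering the least $j$ with $|w|\le c_j$, we get

$$Ew^21\{|w|\le c_k\}\le c_1^2+\sum_{2\le j\le k}c_j^2P(|w(X_1)|>c_{j-1}).$$

By (2.1) we have $\sum_{k\ge j}2^kc_k^{-2}\ll2^jc_j^{-2}$. So (6.1) implies
$$\sum_k2^kc_k^{-2}Ew^21\{|w|\le c_k\}<\infty .$$
With $\mu_k=Ew1\{|w|\le c_k\}$, Kolmogorov's inequality and the Borel–Cantelli lemma give

$$\max_{n\le2^k}\Big|\sum_{i\le n}w(X_i)-n\mu_k\Big|=o(c_k)\quad\text{a.s.}$$

Together with (1.2) and Theorem 1, this proves (1.7).

Conversely, assume (1.7) with $O(c_k)$. By Lemma 5.1, relation (5.1) holds with $v=w$, and so $E\psi(h)<\infty$. Since $h$ is degenerate, Theorem 1 and Lemma 5.1 show that $U_n(h)-U_{n-1}(h)=O(c(n))$ a.s. This property depends only on the law of $\{X_i\}$.

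Subtracting it from (5.1), we obtain $w(X_n)=O(c(n))$ a.s. By the second Borel–Cantelli lemma, (6.1) holds for some $C$. □

*Proof of Corollary 1.* Since $\ell$ is nonincreasing, Lemma 4.1 gives

$$\|h-h_k\|_2^2=\sum_{j>k}a_j\ell_j^2=o(\ell_k^2).$$

By Doob's inequality, $\max_{n\le2^k}|W_n(h-h_k)|$ is $o(c_k)$ in probability. By (2.13) it is $o(c_k(\log k)^{m/2})$ almost surely. Combine these bounds with (1.6), choosing $k$ so that $2^{k-1}<N\le2^k$. □

*Proof of Corollary 2.* The hypothesis gives statement (c) of Theorem 1 with $f_k=0$ and $\ell=(LL)^{m/2}$. □

## 7. Examples

**7.1.** Let $F$ be uniform on $(0,1)$ and let $\gamma\ge0$. The Cramér–von Mises statistic with weight $q(u)=u^{-2}(L(1/u))^{-\gamma}$ has the degenerate kernel

$$h(x,y)=\int_0^1(1\{x\le u\}-u)(1\{y\le u\}-u)\,q(u)\,du.$$

This kernel differs from $\int_{x\vee y}^1q(u)\,du$ by $O(L(1/x)+L(1/y))$, a term with moments of all orders. As $z\to0$ we have $\int_z^1q\asymp z^{-1}(L(1/z))^{-\gamma}$, and $X_1\vee X_2$ has density $2z$. By Theorem 1, the approximation (1.6) of the U-statistic is therefore possible if and only if

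$$\sum_kk^{-2\gamma}\ell_k^{-2}<\infty.$$

Thus the error $o(n\,LLn)$ is attainable exactly for $\gamma\ge\frac12$, and the error $o(n)$ exactly for $\gamma>\frac12$.

**7.2.** Let $h(x,y)=xy$. Suppose that $EX_1=0$, $EX_1^2=\infty$ and $E(X_1^2/LLX_1)<\infty$. For $\ell=LL$ we have

$$\psi(xy)\ll(1+x^2/LLx)(1+y^2/LLy).$$

So (1.6) holds with error $o(n\,LLn)$. On the other hand, the bilinear form defined by $h$ is unbounded on $L^2(F)$, and by [8] the bounded law of the iterated logarithm fails. The invariance principle therefore holds for strictly more kernels than those of Corollary 2.

**7.3.** Again let $h(x,y)=xy$, and let $\varepsilon_n\downarrow0$ be given. We construct a law $F$ with mean $0$ and variance $1$ for which no joint construction satisfies

$$U_n(h)-W_n(h)=O(\varepsilon_n\,n\,LLn)\quad\text{a.s.}\tag{7.1}$$

The argument adapts Major's counterexample for partial sums [14]. Note that $W_n(h)=B^2(n)-n$ for a standard Brownian motion $B$.

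Let $F$ put mass $2^{-i-1}v_i^{-2}$ at each of the points $\pm v_i$, $i\ge1$, and the remaining mass at $0$. The numbers $1=v_1<v_2<\cdots$ are chosen inductively. Let $U_n^{(i)}$ be the U-statistic of the variables $X_t1\{|X_t|\le v_i\}$. These variables have variance $1-2^{-i}$, and their law depends only on $v_1,\dots,v_i$.

By the classical law of the iterated logarithm there are $N_i<N_i'$ with $\varepsilon_{N_i}\le4^{-i}$ such that each of the following events has probability at least $0.9$:

$$U_n^{(i)}\le(1-\tfrac34\,2^{-i})\,2n\,LLn\quad\text{for all }n\ge N_i,$$

$$B^2(n)-n\ge(1-\tfrac14\,2^{-i})\,2n\,LLn\quad\text{for some }n\in[N_i,N_i'].$$

Choose $v_{i+1}>v_i$ with $v_{i+1}^2\ge10N_i'$. Then, with probability at least $0.9$, we have $U_n(h)=U_n^{(i)}$ for all $n\le N_i'$. Hence in any joint construction and for every $i$,

$$P\Big(\sup_n\frac{|U_n(h)-W_n(h)|}{\varepsilon_n\,n\,LLn}\ge2^i\Big)\ge0.7.$$

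This rules out (7.1). For the same $F$, Theorem 1 gives the error $o(n)$ with the truncated kernels $h_k$.
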